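# Spatially consistent sets of secondary structures in lattice proteins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of predicted β-sheets can be correct only if one fold of the chain contains all of them. Berman and Jeong replaced this requirement with weaker rules and obtained constant factor approximations. We study the requirement itself, for a chain of $n$ residues on the cubic lattice, with sheets modeled as straight ladders that have non-negative weights.

From any set of disjoint sheets, each realizable on its own, a fraction $\Omega(n^{-1/4})$ of the weight can be realized in one fold. This order is optimal, even for metrically consistent sets. The proof gives a deterministic $O(n^{1/4})$ approximation for the heaviest realizable set. The problem is NP-hard to approximate within every constant, and it cannot be approximated within $2^{(\log n)^{1-\varepsilon}}$ unless NP has quasi-polynomial time algorithms. The ratio and the hardness also hold for string folding in three dimensions over an unbounded alphabet.

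## 1 Introduction

A common way to predict the shape of a protein starts with scoring its possible parts, such as the pairs of chain fragments that may form a β-sheet. The high-scoring parts usually contradict one another, so one has to select a heavy set of parts that can exist together.

Berman and Jeong [2] studied this selection as an optimization problem. They observed that the decisive test is whether the chain can be placed in space so that all the selected predictions come true, and they proposed simpler tests to stand in for it. Requiring disjoint structures leads to a set packing problem with approximation ratio 4. Requiring also pairwise metric consistency leads to ratio 24. Their strictest rule, total metric consistency, forbids any shortcut between two residues of a structure in the graph of all the bonds. This leaves two questions. How far are such rules from the decisive test? Could a better rule come close to it and still be easy to approximate?

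The first question also arises for contact maps. Vendruscolo, Kussell and Domany [15] gave a heuristic that replaces a predicted map with a nearby physically possible one. Most rigorous results concern lattice models (see the survey [9]). Folding in the HP model is NP-hard [1, 4] and has a constant factor approximation [7]. Paterson and Przytycka [12] proved NP-hardness of *string folding*, where the alphabet is unbounded and we count contacts between equal letters. Nayak, Sinclair and Zwick [11] proved that string folding in three dimensions is MAX-SNP hard, even for a fixed alphabet under randomized reductions. We know of no stronger lower bound for lattice folding with non-negative contact scores, and of no non-trivial ratio when these scores are arbitrary.

We answer both questions for the cubic lattice. The worst-case ratio between the heaviest packing and the heaviest set realizable in space is $\Theta(n^{1/4})$, and total metric consistency does not change this order. The upper bound is constructive and gives an approximation algorithm.

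We then show that the realizable optimum cannot be estimated within any constant unless P = NP. Under stronger standard assumptions, the same holds for almost polynomial factors. Thus, unless P = NP, no rule that is easy to approximate stays within a constant of the decisive test. The negative results need only unit weights and sheets of one fixed length. They also hold for chains of hard spheres off the lattice.

Our tool for routing a chain is a version of the three-dimensional wiring of Kolmogorov and Barzdin [10], who also showed that expanders need a large volume. The hardness proof follows Chuzhoy, Kim and Nimavat [3] in starting from a repeated 3-coloring game whose answers can be covered by perfect strategies. They obtained almost polynomial factors of the same form for disjoint paths in planar grids. Our void tests are modeled on the "confuse" rounds of Feige and Kilian [6].

## 2 Lattice representation of secondary structures

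The residues are numbered $1,\dots,n$, and the chain is listed explicitly in the input. A *fold* is an injective map of the residues into $\mathbb Z^3$ that sends consecutive residues to neighboring points.

A *sheet* of length $\ell$ consists of two *strands* $[b,e]$ and $[b',e']$ of $\ell$ residues each, where $e<b'$. The *partner* of $b+i$ is $b'+i$ in a parallel sheet and $e'-i$ in an anti-parallel one. A fold *realizes* the sheet if the first strand is straight and a translation by a unit vector moves each of its residues onto its partner. A sheet of length 1 is a *contact*, and we regard it as anti-parallel.

The lattice is bipartite, so in a realized sheet partners have opposite parity. A realized parallel sheet also has $b'-e\ge \ell+2$, because the strands block every shortest path from $e$ to $b'$. We call a sheet *admissible* if it satisfies these conditions, and from now on all sheets are admissible.

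An admissible sheet can be realized with its whole *span* $[b,e']$ in two consecutive horizontal planes, with $b$ in the lower plane and $e'$ in the upper one. An anti-parallel sheet becomes a hairpin. For a parallel sheet we put the second strand right above the first. The loop goes $(b'-e-\ell)/2$ steps sideways, $\ell-1$ steps back and one step up, and then returns. By stacking such pieces and connecting them with vertical paths, we can realize any set of sheets with disjoint spans.

A *packing* is a set of sheets whose strands are pairwise disjoint. It is *spatially consistent* if one fold realizes all of its sheets. In the **maximum spatially consistent set** problem, SCS for short, we are given a list of sheets with non-negative weights, and we seek a spatially consistent set of maximum weight.

The exact rule on overlaps affects only constants. If every residue lies in at most $p$ sheets of a set, then the set splits into $4p$ packings. Indeed, every sheet that overlaps a shortest sheet contains one of its four strand ends, so we can color greedily. The rule of [2], disjointness of characteristic sets, gives $p=2$. For the contacts of one fold we have $p\le 6$.

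For the negative results we also use a more permissive model. Fix a constant $\Delta\ge1$. A *placement* maps the residues into $\mathbb R^3$ so that any two are at distance at least 1 and consecutive ones are at distance at most $\Delta$. It *loosely realizes* a sheet if the two strands come within distance $\Delta$. Every fold is a placement. In a placement, a ball of radius $L\ge 1$ contains $O(L^3)$ residues.

## 3 Walks with bounded overlap

We will build folds from coarser objects, in which one *bead* stands for a block of residues. A *$c$-walk* on beads $1,\dots,m$ is a sequence $y_1,\dots,y_m$ in $\mathbb Z^3$ such that $\|y_i-y_{i+1}\|_\infty\le c$ and no point occurs more than $c$ times. It *joins* the pair $\{i,i'\}$ if $y_i=y_{i'}$.

**Lemma 1.** *For every integer $c\ge1$ there is an integer $K\ge2$ with the following property. Let the chain consist of $m$ blocks of $K\ell$ residues. Let $F$ be a set of sheets of length at most $\ell$ whose $2|F|$ strands begin in pairwise distinct, non-consecutive blocks. Suppose that a given $c$-walk joins, for every sheet of $F$, the two blocks in which its strands begin. Then in polynomial time we can find a fold that realizes $F$.*

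**Proof.** See Appendix A. □

To define a walk we will *mark* some beads and fix their positions. The stretch between two consecutive marks is then a *request* $(p,p',g)$ to get from $p$ to $p'$ in exactly $g$ steps. We serve the requests in batches, using the method of [10].

**Lemma 2.** *Let $P$ be a horizontal $t\times t$ square of lattice points, let $P'$ be its vertical translate by at most $6t$, and let $g^*\ge t$. Consider a batch of requests $(p,p',g)$ with $p\in P$, $p'\in P'$ and $g\le g^*$, where $g\ge t$ unless $p=p'$. Suppose that each point starts at most $k$ requests and ends at most $k$.*

*In polynomial time we can serve the batch with steps of length at most 10, using each point at most $7k$ times. All points used lie in the vertical prism over $P$, within distance $6g^*$ of $P$.*

**Proof.** Represent a request as an edge from the $y$-coordinate of $p$ to the $x$-coordinate of $p'$. This bipartite multigraph has degree at most $kt$, so we can color its edges with $kt$ colors. Assign $k$ colors to each of the heights $1,\dots,t$ above $P$.

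If $p=p'$, take the empty path. Otherwise go up from $p$ to the height of the color, then along the $x$-axis, then along the $y$-axis, and then vertically to $p'$. This path has length at most $10t\le10g$. Each horizontal line is used by at most $k$ paths.

Precede each path with an excursion straight up from $p$ and back, and with at most one pause, so that it takes exactly $10g$ steps. A point is used at most $4k$ times by the initial vertical parts, $2k$ times by the horizontal parts and $k$ times by the final parts. Now keep every tenth point of each path. □

We call this part of the prism the *region* of the batch. If $k=O(1)$ for all batches and every point lies in $O(1)$ regions, the batches together form an $O(1)$-walk.

## 4 From set packing to a fold

The next lemma lets many small groups of fragments meet at the same time.

**Lemma 3.** *Let $t$ divide $\rho$, and suppose that we are given the following.*

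*(a) Disjoint intervals of at most $2\rho$ beads, called stations. Consecutive stations are separated by at least $\rho$ and at most $2\rho$ beads. At most $2\rho$ beads precede the first station, and at most $2\rho$ follow the last.*

*(b) An integer level for each station. Consecutive levels differ by at most 6, and each level has at most $4(\rho/t)^2$ stations.*

*(c) A partition of the stations into groups of one or two with a common level.*

*(d) A weighted matching $F$ on the beads, with every pair inside a group and at most $64t^3$ pairs in each group.*

*Then in polynomial time we can find an $O(1)$-walk that joins pairs of total weight at least $w(F)/(68t)$.*

**Proof.** Two pairs of a group clash if an end of one is fewer than $t$ steps along the chain from an end of the other. A pair clashes with fewer than $4t$ others, so $4t$ colors suffice to separate the clashing pairs. Cut the color classes into parts of size at most $t^2$. This gives at most $4t+64t$ parts, and in each group we keep the heaviest.

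Level $h$ gets the square $[0,\rho)^2\times\{h\rho\}$, which we divide into $t\times t$ tiles. Assign the groups of this level to tiles, at most four to a tile. Give the kept pairs of a group distinct points of its tile, and mark both ends of each pair at its point. In a station without marks, mark one bead anywhere in the tile of its group. A point has at most 16 marks.

The stretches inside stations form one batch per tile, with side $t$ and $g^*=2\rho$. Such a stretch has fewer than $t$ steps only if it connects the two ends of one pair, and then $p=p'$. The stretches between stations form one batch per ordered pair of levels, with side $\rho$ and $g^*=6\rho$. Every point lies in $O(1)$ regions, so we can apply Lemma 2. The two ends of the chain go straight up from the first and the last mark. □

With the entire chain of $m$ beads as one station, Lemma 3 loses a factor of order $m^{1/3}$. To do better, we wind the chain into a coil and rotate its turns at random. Intervals that land in the same cross-section can meet. Pairs that come in dense clusters are handled with longer intervals.

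**Lemma 4.** *There is a constant $c_0$ such that, for every weighted matching $F$ on $m$ beads, we can find in polynomial time a $c_0$-walk that joins pairs of total weight $\Omega(w(F)/m^{1/4})$.*

**Proof.** After padding the chain we may assume that $m=\sigma^{12}$, where $\sigma=2^J\ge2$. Cut the chain into $H=\sigma^6$ *segments* of $H$ beads. A pair is *near* if its ends lie in equal or consecutive segments, and *far* otherwise.

*Near pairs.* Omit every third segment, and let the remaining runs be stations. For one of the three ways to do so, at least a third of the near weight lies inside stations. Apply Lemma 3 with $\rho=H$ and $t=\sigma^2$, where every station has level 0 and is its own group. There are at most $H\le(\rho/t)^2$ stations, each with at most $H=t^3$ pairs. We lose a factor $O(\sigma^2)$.

*Classes of far pairs.* For $0\le j\le J$, cut the segments into *$j$-intervals* of $8^j\sigma^3$ beads. For a far pair $f$, let $\mu_j(f)$ be the number of pairs that connect the same two $j$-intervals as $f$. The *class* of $f$ is the largest $j\le J$ with $\mu_j(f)\ge64^j$. It exists because $\mu_0(f)\ge 1$.

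Fix a class $j$ of total weight $W_j$, and put

$$\rho=8^j\sigma^3,\qquad t=4^j,\qquad u=\sigma^3/8^j .$$

Below, an interval means a $j$-interval. A segment consists of $u$ intervals. If one pair between two intervals has class $j$, then all the pairs between them do, and we call this set of pairs a *bundle*.

A bundle has at least $64^j$ pairs, so an interval belongs to at most $\rho/64^j=u$ bundles. A bundle also has at most $64t^3$ pairs. For $j<J$ this holds because $\mu_j\le\mu_{j+1}<64^{j+1}$, and for $j=J$ because $\mu_J\le\rho=64^J$.

*The coil.* Choose $\xi_1,\dots,\xi_{H+1}$ independently and uniformly from $\mathbb Z_u$. Let $\delta_a\in\{0,\dots,u-1\}$ be congruent to $\xi_{a+1}-\xi_a$. For $0\le i<u$, interval $i$ of segment $a$ gets the *phase*

$$\xi_a+i+\lfloor i\delta_a/u\rfloor \pmod u .$$

From one interval to the next the phase advances by 1 or 2, also across the end of a segment. Within a segment, each phase occurs at most twice. Every phase is uniformly distributed, and the phases in segment $a$ depend only on $\xi_a$ and $\xi_{a+1}$.

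A bundle is *aligned* if its two intervals have the same phase. Its pairs are far, so this has probability $1/u$. Two bundles clash if an interval of one is equal or adjacent to an interval of the other. For an aligned bundle $B$, let $\deg B$ be the number of other aligned bundles that clash with it. We claim that

$$\mathbb E[\deg B\mid B\text{ is aligned}]\le78 .$$

Let $B$ connect segments $a$ and $a'$. Let $I$ be one of the at most six intervals equal or adjacent to those of $B$, and consider the at most $u$ intervals $I'$ that share a bundle with $I$.

Some of them lie in the at most six segments equal or adjacent to $a$ or $a'$. At most 12 of those can have the phase of $I$. Any other $I'$ lies at least two segments away from $a$, from $a'$ and from the segment of $I$. Its phase is therefore independent of the phases of $I$ and of the intervals of $B$, and it equals the phase of $I$ with conditional probability $1/u$. This gives the bound $6(12+1)=78$.

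By Jensen's inequality,

$$\mathbb E\sum_{B\text{ aligned}}\frac{w(B)}{1+\deg B}\ \ge\ \frac{W_j}{79u}. \tag{1}$$

Now repeatedly select the remaining aligned bundle with the largest term in (1), and discard the bundles that clash with it (cf. [14]). Selecting $B$ removes terms whose sum is at most $w(B)$. Hence the selected weight is at least the sum in (1).

The calculation involves at most eight of the $\xi_a$ at a time. We may thus take them to be the values of a random polynomial of degree at most 7 over the field with $2H$ elements, truncated to $\log_2u$ bits. Trying all these polynomials, we find non-clashing aligned bundles of weight at least $W_j/(79u)$.

*The stations.* The intervals of the selected bundles are distinct and pairwise non-adjacent. Extend them to a maximal set of pairwise non-adjacent intervals, and let these be the stations. Consecutive stations are separated by one or two intervals.

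A station with phase $h\in\{0,\dots,u-1\}$ gets level $\min(h,u-h)$. Consecutive levels differ by at most 6, and a level has at most $4H\le4(\rho/t)^2$ stations. The two stations of a selected bundle form a group, and every other station is its own group. Lemma 3 applies, and on class $j$ we lose a factor $79u\cdot68t=O(\sigma^3 2^{-j})$.

The factors lost on the near pairs and on the classes add up to $O(\sigma^3)=O(m^{1/4})$. Therefore the best of our $J+2$ walks has the required weight. □

**Theorem 1.** *Given a packing of admissible sheets with total weight $W$ on $n$ residues, we can find in polynomial time a fold that realizes sheets of total weight $\Omega(W/n^{1/4})$.*

**Proof.** Take $K$ from Lemma 1 for $c=c_0$. For $\ell=1,2,4,\dots$ with $\ell\le n$, consider the sheets whose length is in $(\ell/2,\ell]$. Cut the chain into blocks of $K\ell$ residues, padding the last one. At most $2K$ strands of these sheets begin in one block.

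Two sheets clash if they have strands that begin in equal or consecutive blocks. A sheet clashes with fewer than $12K$ others, so we can keep a fraction $1/(12K)$ of their weight without clashes.

The kept sheets whose own two strands begin in equal or consecutive blocks have disjoint spans. One fold realizes all of them (Section 2). The other kept sheets define a matching on at most $n/\ell$ blocks. By Lemmas 4 and 1, another fold realizes a fraction $\Omega((\ell/n)^{1/4})$ of their weight.

The factors lost add up to $\sum_\ell O((n/\ell)^{1/4})=O(n^{1/4})$, so we return the best of these folds. □

Berman and Jeong [2] showed how to find, in polynomial time, a packing with at least a quarter of the maximum weight in any family of pairs of almost equal intervals. Every spatially consistent set is a packing, so their algorithm and Theorem 1 give

**Corollary 1.** *SCS has a deterministic polynomial time approximation algorithm with ratio $O(n^{1/4})$.*

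## 5 Metric consistency and spatial consistency

In [2], peptide bonds have length 1 and hydrogen bonds have length at most 2. A packing is *totally metrically consistent* if the distances inside each sheet equal the distances in the graph of all the bonds. The anti-parallel sheets of [2] have odd length. The next theorem shows that the loss in Theorem 1 is unavoidable even under this rule.

**Theorem 2.** *Fix $\ell$ and $\Delta$. For every large $n$ there is a packing of $\Omega(n)$ admissible anti-parallel sheets of length $\ell$ on $n$ residues such that every placement loosely realizes only $O(n^{3/4})$ of them. For odd $\ell$, this packing is totally metrically consistent.*

**Proof.** Let $m=\lfloor n/(12\ell)\rfloor$. Take $2m$ strands, where strand $i$ begins at residue $6\ell(i-1)+1$ or at the next one. We let the first $m$ strands begin at even residues, and the other $m$ at residues with the parity of $\ell$. Match the two halves by a uniformly random bijection. This gives $m$ admissible anti-parallel sheets.

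For odd $\ell$, each sheet has diameter at most $\ell+1$. A path that leaves a sheet needs at least $5\ell$ steps to reach the next strand. Thus there are no shortcuts.

Let $L=\lceil n^{1/4}\rceil$. Cut the chain into at most $L^3$ pieces of at most $L$ residues, and cut the space into cubes of side $\Delta L$. Translate a placement so that residue 1 is at the origin. Its *record* lists, for each piece, the cube containing the first residue of that piece. Consecutive entries are equal or touching cubes, so there are at most $27^{L^3}$ records.

If a sheet is loosely realized, then the pieces in which its strands begin are recorded in cubes at distance at most $C_0L$, where $C_0$ depends only on $\ell$ and $\Delta$. Call any two strands with this property *close* in the record. In a placement with this record, close strands begin within distance $O(L)$ of each other. Hence a strand is close to at most $CL^3$ others, for a constant $C\ge1$.

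For a fixed record and $k\le m$, the probability that at least $k$ sheets have close strands is at most

$$\binom mk\frac{(CL^3)^k}{m(m-1)\cdots(m-k+1)}\le\Big(\frac{eCL^3}{k}\Big)^k .$$

For $k=\lceil54eC\rceil L^3$ this is at most $54^{-L^3}$, and if $k>m$ there is nothing to prove. So for some bijection, every record has fewer than $k=O(n^{3/4})$ such sheets. □

## 6 Hardness of spatial consistency

We reduce from a system of tests on pairs of answers. Every possible answer becomes a long stretch of the chain, called a thread. If all the tests can be passed, the threads split into teams, and the threads of a team can be braided together. In the other direction, a thread has volume and a limited reach. Only a few answers per question can therefore gather in one place, and a few answers cannot pass many tests.

We use three known facts.

- **Coloring** [5]. For some $\varepsilon_0>0$ it is NP-hard to distinguish 3-colorable 5-regular graphs from *bad* ones, in which every 3-coloring leaves at least a fraction $\varepsilon_0$ of the edges monochromatic.
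- **Parallel repetition** [13]. If a two-player game has at most six answers per player and value at most $1-\varepsilon_0/2$, then its $k$-fold repetition has value at most $\beta^k$. Here $\beta<1$ depends only on $\varepsilon_0$.
- **Expanders** (Margulis, Gabber and Galil, see [8, Section 8]). For every square $M$ there is an explicit 8-regular multigraph on $M$ nodes whose eigenvalues, except the first, have absolute value at most $5\sqrt2$.

Let $G$ be a 5-regular graph whose edge set $E$ has size $N$. The reduction has integer parameters $A\ge2$ and $j,r\ge1$, and we put $\theta=A^{-j}$.

An answer for an edge is one of the six proper colorings of its two ends. A *basic test* concerns a left edge $u$ and a right edge $v$, and it is of one of two kinds.

- For every node $w$ and every ordered pair $(u,v)$ of edges at $w$, possibly equal, we have $N$ copies of a *real* test. It passes if the two answers give $w$ the same color.
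- For every $(u,v)\in E^2$ we have $10(A-1)$ copies of a *void* test. It always passes.

On each side an edge occurs in $10AN$ basic tests, and a fraction $1/A$ of them is real.

A *question* is an element of $E^r$, and an *answer* to it is an $r$-tuple of answers. A *test* is an $r$-tuple of basic tests, which passes if all of them pass. The tests form a $d$-regular bipartite multigraph with $q$ questions on each side, where

$$q=N^r,\qquad d=(10AN)^r .$$

Let $M=d^2$. A suitable power of the expander gives a $D$-regular bipartite multigraph $X$ on two copies of $[M]$, with $D=\theta^{-O(1)}$. Its normalized $M\times M$ matrix is symmetric and has norm at most $\theta$ on the vectors with sum 0.

A *slot* is a node of $X$ together with a question from the same side. An edge of $X$ together with a test connects a left slot with a right slot. These connections are the edges of a $Dd$-regular bipartite multigraph $\Gamma$, which has $Mq$ slots on each side.

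Suppose that every slot has a list of answers, possibly empty. The *capacity* of an edge of $\Gamma$ is the size of the shorter list at its ends if some two answers from these lists pass its test. Otherwise the capacity is 0.

**Lemma 5.** *There is a constant $C$ with the following property. Suppose that $G$ is bad, $B\ge1$ and*

$$r\ \ge\ CA\,\big(\log B+j\log A+(j-1)\log(rN)\big). \tag{2}$$

*If the lists have total size $s\le BMq$, then the sum of the capacities is at most $3\theta Dd\,s$.*

**Proof.** See Appendix B. □

Split $X$ into $D$ perfect matchings, and split the tests into $d$ perfect matchings. An edge of $\Gamma$ has *type* $(i,k)$ if it comes from matching $i$ of $X$ and matching $k$ of the tests. Every slot has exactly one edge of each type. Put

$$t=\lceil\sqrt q\,\rceil,\qquad \rho=dt,\qquad L=2D\rho,\qquad \Lambda=3^rL .$$

For every slot and every answer to its question, we create a *thread* with beads $0,\dots,L$. For $1\le i\le D$ and $1\le k\le d$, bead $(2i-1)\rho+kt$ is its *port* of type $(i,k)$. We concatenate the threads in any order, with $\Lambda$ steps from the end of one to the start of the next. Let $\tau$ be the number of threads, so that there are $\tau Dd$ ports.

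Consider an edge of $\Gamma$ of type $(i,k)$, and two answers for its ends that pass its test. The ports of type $(i,k)$ on the two corresponding threads form a *listed pair*.

**Lemma 6.** *There is an absolute constant $c_1$ such that, if $G$ is 3-colorable, then some $c_1$-walk joins $\tau Dd/2$ disjoint listed pairs.*

**Proof.** Fix a proper coloring. Each $r$-tuple of permutations of the three colors gives an answer to every question: in each coordinate, use the coloring with that coordinate's permutation applied. These answers pass all the tests. Their threads, one per slot, form a *team*.

The six permutations turn one proper coloring of an edge into all six. So the $6^r$ teams partition the threads. Within a team, the edges of $\Gamma$ match all the ports into listed pairs. We will join all these pairs.

Give the teams disjoint $\rho\times\rho$ squares inside one horizontal $\Lambda\times\Lambda$ square. Divide the square of a team into $M$ tiles of size $t\times t$. A marked bead will have height equal to its number in the thread, so it remains to choose the horizontal positions.

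For each $i$, assign the $M$ edges of matching $i$ of $X$ to distinct tiles. For each $k$, such an edge gives $q\le t^2$ edges of $\Gamma$ of type $(i,k)$. Assign them to distinct points of its tile, and mark both ports of each edge at its point. Also mark bead $(2i-1)\rho$ of every thread directly below its port $(i,1)$, and bead 0 directly below its port $(1,1)$. No point of space has more than two marks.

There are three kinds of batches, each with $g^*$ equal to the side of its square.

1. The stretches from bead $(2i-2)\rho$ to bead $(2i-1)\rho$ form one batch of side $\rho$ for each team and each $i$.
2. The stretches of $t$ steps that end at ports of type $(i,k)$ form one batch of side $t$ for each tile and each type.
3. The stretches between threads form a single batch of side $\Lambda$.

Every point lies in at most 13 regions of each kind, so Lemma 2 gives the walk. □

Now fix $\ell\ge1$, and take $K$ from Lemma 1 for $c=c_1$. Replace each bead with a block of $K\ell$ residues. In the block of a port, choose a strand of length $\ell$ that begins at the first or the second residue. Strands of left slots begin at even residues, and strands of right slots begin at residues with the parity of $\ell$.

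Every listed pair becomes an admissible anti-parallel sheet of weight 1. This is our instance of SCS. Ports are at least $t\ge2$ beads apart. Hence, by Lemmas 6 and 1, the optimum is $\tau Dd/2$ when $G$ is 3-colorable.

**Lemma 7.** *There is a constant $C_1$, depending only on $\ell$ and $\Delta$, with the following property. If $G$ is bad and (2) holds for $B=C_1D^2$, then every packing that is loosely realized by a placement has at most $6\theta\tau Dd$ sheets.*

**Proof.** Locate a thread at its first residue. All of its residues are within distance $O(L)$ of this location. The two threads of a loosely realized sheet are thus located at distance at most $C_2L$, for a constant $C_2$.

A randomly shifted grid of cubes of side $6C_2L$ separates two such locations with probability at most $1/2$. Fix a grid for which at least half of the sheets of the packing have both threads located in one cube.

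Suppose that $s$ threads are located in a cube. They have at least $sL$ residues, all in a ball of radius $O(L)$. Therefore

$$s=O(L^2)=O(D^2d^2t^2)=O(D^2Mq).$$

We choose $C_1$ so that $s\le BMq$.

The answers of these threads form lists of total size $s$. A packing uses each port at most once. So the number of its sheets in this cube that come from a given edge of $\Gamma$ is at most the capacity of that edge. By Lemma 5, the cube has at most $3\theta Dd\,s$ sheets. Summing over the cubes and doubling gives the claim. □

The two cases thus differ by a factor of at least $A^j/12$, and we obtain

**Theorem 3.** *Fix $\ell\ge1$, and restrict SCS to anti-parallel sheets of length $\ell$ and weight 1.*

*(a) It is NP-hard to approximate the optimum value within any constant factor.*

*(b) For every fixed $\varepsilon>0$, the optimum value cannot be approximated in polynomial time within $2^{(\log n)^{1-\varepsilon}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.*

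*(c) For some $\gamma>0$, it cannot be approximated in polynomial time within $n^{\gamma/(\log\log n)^2}$, unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$.*

*The same holds for placements and loose realization, with any fixed $\Delta$.*

**Proof.** The instance has $N^r\le n\le D\,(AN)^{O(r)}$ residues and is constructed in time polynomial in $n$. Also, $\log B=O(j\log A)$.

For (a), let $j=1$ and let $A$ be a large constant. Then (2) holds for a constant $r$, and the reduction takes polynomial time.

For (b) and (c), let $A=2$ and $j\le\sqrt N$. For large $N$, condition (2) holds with $r=\Theta(j\log N)$. The gap is $2^j/12$, and

$$\log n=\Theta(j\log^2N).$$

In (b), take $j=\lceil(\log N)^k\rceil$ for a constant $k$ with $k/(k+2)>1-\varepsilon$. Then $n$ is quasi-polynomial in $N$, and the gap exceeds $2^{(\log n)^{1-\varepsilon}}$ for large $N$.

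In (c), take $j=\lceil N^\varepsilon\rceil$ with $\varepsilon<1/2$. For large $N$ we have $\log\log n\ge\varepsilon\log N$, so the gap is $n^{\Omega(\varepsilon^2/(\log\log n)^2)}$. If the stated ratio were achievable for every $\gamma>0$, we could distinguish 3-colorable graphs from bad ones in time $2^{O(N^\varepsilon\log^2N)}$ for every $\varepsilon>0$. □

In string folding [12], every residue has a letter. The score of a fold is the number of pairs of non-consecutive residues that have equal letters and occupy neighboring points.

**Corollary 2.** *String folding on the cubic lattice over an unbounded alphabet has a polynomial time $O(n^{1/4})$ approximation, and statements (a)–(c) of Theorem 3 hold for it.*

**Proof.** List the admissible contacts between non-consecutive equal letters. By Section 2, the best score is within a constant factor of the SCS optimum of this list. So Corollary 1 applies.

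For hardness, we show that our instances with $\ell=1$ arise in this way. The test of an edge $e$ of $\Gamma$ has the form $\pi_e(a)=\pi'_e(a')$, where $\pi_e$ and $\pi'_e$ list the colors of the tested nodes. On a left thread with answer $a$, the strand of the port for $e$ gets the letter $(e,\pi_e(a))$. On a right thread with answer $a'$, it gets $(e,\pi'_e(a'))$. Every other residue gets a letter of its own.

Left strands are even and right strands are odd. Hence the admissible contacts between equal letters are exactly the listed ones. The constant factor is absorbed in the choice of parameters. □

## 7 Conclusions and open problems

On the cubic lattice, set packing and metric consistency can overestimate the realizable weight by a factor of order $n^{1/4}$, and by no more. Metric rules detect residues that are forced to be too close in the bond graph. They do not detect that too many residues are forced into too little volume, which is the source of both our negative results. By Theorem 3, unless P = NP, no consistency rule with a constant factor approximation has a bounded overestimate.

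These are worst-case results. The constants in our algorithm are large, and the hard instances use scores that depend on positions in the chain. We make no claim about natural proteins, or about scores determined by a fixed alphabet.

Three questions remain. The first is whether SCS is hard to approximate within $n^\gamma$ for some fixed $\gamma>0$. The second is whether the ratio $n^{1/4}$ can be improved, which by Theorem 2 would need a better upper bound on the optimum than the heaviest packing. The third is whether the problem stays hard when the listed sheets are already pairwise disjoint. Our reduction lets many sheets compete for one port.

## Appendix

## A Proof of Lemma 1

We draw the chain as vertical poles connected by links. Locally, each pole has its own vertical line and each link has its own horizontal plane. Distances between sites are in the maximum norm.

### A.1 Poles and links

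Add two blocks at each end of the chain, and repeat the end points of the walk accordingly. We delete these blocks at the end. Replacing $c$ with $c+4$, we still have a $c$-walk, and now $c\ge5$. The constant $K$ will be divisible by 4.

The *poles* are the strands of $F$ and some single residues, including the first and the last residue. The stretch between two consecutive poles is a *link*.

Before we add further poles, each link has some number $g\ge K\ell/2$ of bonds. Using single-residue poles, split it into either $\lceil g/(K\ell)\rceil$ or $\lceil g/(K\ell)\rceil+1$ nearly equal parts. In both cases every part has between $K\ell/4$ and $K\ell$ bonds.

The poles will be traversed alternately upward and downward. The choice between the two splittings lets us prescribe the direction of every strand. We give the strands of a parallel sheet equal directions, and those of an anti-parallel sheet opposite directions.

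The *site* of a pole is the point of the walk for the block in which it begins. At most four poles begin in one block, and the sites of consecutive poles are at distance at most $2c$.

An *object* is a sheet of $F$, a pole that belongs to no sheet, or a link. Both poles of a sheet have the same site, and a link takes the site of its first pole. A site thus has at most $8c$ objects. Color the objects greedily with $1,\dots,\chi$ so that objects whose sites are at distance at most $4c+2$ get different colors. The number $\chi$ depends only on $c$. Put

$$R_0=80c+2\chi+2,\qquad K=40cR_0,\qquad R=R_0\ell .$$

Then every link has between $10cR$ and $40cR\le R^2/2$ bonds.

### A.2 The drawing

Consider a sheet or a single pole with site $(a,b,h)$ and color $\kappa$. Its first pole stands on the vertical line through $(Ra+2\kappa,\,Rb)$. Its second pole, if any, stands on the line through $(Ra+2\kappa+1,\,Rb)$. Both have their lowest point at the same height, so partners are neighbors.

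This height is $Rh$ or $Rh+1$. We choose it so that the number of each residue has the parity of the sum of its coordinates. One choice works for both poles, because partners have opposite parity.

Now consider a link of color $\kappa$. Let its poles have sites $(a,b,h)$ and $(a',b',h')$, and let them stand on the lines through $(x,Rb)$ and $(x',Rb')$. The *plane* of the link has height

$$R\max(h,h')+\ell+\kappa\qquad\text{or}\qquad R\min(h,h')-R+\ell+\kappa ,$$

according as its first pole is traversed upward or downward. In the first case the plane is above both poles, and in the second it is below both. The link runs vertically to its plane, follows the route

$$(x,Rb)\to(x,Rb+1)\to(Ra,Rb+1)\to(Ra,Rb'-1)\to(x',Rb'-1)\to(x',Rb'),$$

and runs vertically to the second pole. This is a simple path of length at most $(8c+6)R+4\le10cR$.

By our choice of heights, the length of this path has the parity of the number of bonds in the link. It remains to lengthen the path by an even number that is at most $R^2/2$. In the plane of the link, the rectangle

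$$[Ra+1,\,Ra+R-1]\times[Rb+2,\,Rb+R-2]$$

is disjoint from the route. Pushing an edge of a path across a free unit square adds 2 to the length. First push the edge between $(Ra+2,Rb+1)$ and $(Ra+1,Rb+1)$ repeatedly in the positive $y$-direction, into the rectangle. Then push disjoint edges of the side $x=Ra+2$ of this finger in the positive $x$-direction. We can add any even length up to $(R-1)(R-4)\ge R^2/2$ in this way.

### A.3 Self-avoidance

The *column* of a pole consists of the pole and the vertical parts of the adjacent links. These parts leave the pole in opposite directions, so the column is a simple segment. We count a column as part of the object that contains its pole.

Everything drawn for an object with site $y$ lies within distance $(2c+1)R$ of $Ry$. So two objects can meet only if they have different colors.

Columns of objects with different colors have different $x$-coordinates modulo $R$, and so do the two columns of one sheet. Horizontal parts of links with different colors have different heights modulo $R$.

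Finally, every column has $y\equiv0$ and $x\not\equiv0\pmod R$. The horizontal part of a link has only two such points, namely its ends. They lie on the columns of its own poles, and hence on no other column. Thus the drawing is a fold, and it realizes $F$. □

## B Proof of Lemma 5

Put $Z=(rN)^{j-1}$, $\delta=\theta/Z$ and $\omega=(1-(1-\beta)/A)^r$. For a large enough $C$, condition (2) implies

$$\omega\le(\theta\delta)^3/B^2. \tag{3}$$

### B.1 One answer per slot

*If every slot has one answer, then at most a fraction $\omega$ of the edges of $\Gamma$ pass.*

Consider the game in which one player properly colors the ends of a random edge of $G$, the other colors a random end of that edge, and they win if they agree. The strategy of the second player is a coloring of $G$. On a monochromatic edge they lose with probability at least $1/2$. Since $G$ is bad, the value is at most $1-\varepsilon_0/2$.

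Fix an edge of $X$, and choose a random test. Condition on the set of void coordinates and on the basic tests in them, and suppose that $k$ real coordinates remain. A player who knows the tested nodes in these coordinates can sample the right edges on his own. The answers at the two ends of the edge of $X$ therefore give a strategy for the $k$-fold repetition of the game.

So the test passes with conditional probability at most $\beta^k$. The number $k$ is binomial with parameters $r$ and $1/A$, and $\mathbb E\beta^k=\omega$.

### B.2 Small sets of slots

*If a set has $\nu Mq$ slots, where $\nu\le\delta$, then at most a fraction $\theta\nu$ of the edges of $\Gamma$ have both ends in it.*

Let $f$ and $f'$ be the indicator functions of the left and right parts of the set. We view them as functions on $[M]\times E^r$ with the uniform probability measure. Their means satisfy $\mu+\mu'=\nu$.

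The fraction in question is $\langle f,Uf'\rangle$, where $U=\hat X\otimes T^{\otimes r}$. Here $\hat X$ is the normalized matrix of $X$, and $T$ is the normalized matrix of the basic tests. The matrix $T$ is symmetric and fixes the constants. It has norm at most $1/A$ on the functions with mean 0, because its void part annihilates them.

Split each of the $r+1$ tensor factors into the constants and the functions with mean 0. This decomposes the space into orthogonal subspaces that are invariant under $U$. Let $V$ be the sum of the subspaces that are constant in the factor $[M]$ and have mean 0 in fewer than $j$ of the other factors. Then $U$ has norm at most 1 on $V$, and at most $\theta=A^{-j}$ on $V^\perp$.

Identify $E$ with $\mathbb Z_N$. The space $V$ has an orthonormal basis formed by the characters of $\mathbb Z_N^r$ that are non-trivial in fewer than $j$ coordinates. Each of them is a product of $j-1$ characters of single coordinates, possibly trivial, so there are at most $Z$ of them.

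The inner product of $f$ with a character has absolute value at most $\mu$. Hence the projection of $f$ on $V$ has norm at most $\sqrt Z\,\mu$, and similarly for $f'$. Therefore

$$\langle f,Uf'\rangle\le Z\mu\mu'+\theta\sqrt{\mu\mu'}\le Z\nu^2/4+\theta\nu/2\le\theta\nu .$$

### B.3 Lists

Let $\nu=s/(Mq)\le B$, and let $\eta$ be the fraction of the edges of $\Gamma$ that have positive capacity.

At most $\theta\delta Mq$ slots have lists longer than $B/(\theta\delta)$, and they touch at most a fraction $\theta\delta$ of the edges. Choose a random answer from every non-empty list, and any answer for the other slots. An edge of positive capacity that touches no long list then passes with probability at least $(\theta\delta/B)^2$. By B.1 and (3),

$$\eta\le\theta\delta+\omega B^2/(\theta\delta)^2\le2\theta\delta .$$

For $i\ge1$, let $Y_i$ be the set of slots with at least $i$ answers, and write $|Y_i|=\nu_iMq$. Then $\sum_i\nu_i=\nu$. A positive capacity equals the number of indices $i$ for which both ends of the edge lie in $Y_i$.

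By B.2, the indices with $\nu_i\le\delta$ contribute at most $\theta\nu$ to the average capacity. There are at most $\nu/\delta$ other indices, and each contributes at most $\eta$. The average capacity is thus at most

$$\theta\nu+(\nu/\delta)\cdot2\theta\delta=3\theta\nu .$$

Since $\Gamma$ has $MqDd$ edges, the sum of the capacities is at most $3\theta Dd\,s$. □
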